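\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reps}{\mathcal{R}_{\epsilon}}
\newcommand{\Rmax}{\mathcal{R}_{\max}}
\newcommand{\E}{\mathcal{E}}

\title{Explicit Convergence Rates for Random Walk Metropolis-Hastings
without Drift and Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya and Jones gave explicit upper and lower bounds on the geometric
rate of convergence of random walk Metropolis-Hastings for light-tailed targets
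that satisfy a cone condition. Their proof analyzes thin shells around the
contours of the target, derives drift and minorization conditions, and then
applies a general coupling theorem.

A short proof is given that needs none of these steps. From any point in the
tails, the cone contains a ball of fixed size on which the target density is
much larger. This fact and the inequality $u^2\le 2(u-v)^2+2v^2$ control the
tails, and cutting line segments into thirds controls the center. The resulting
spectral gap yields the theorem with its original constants, and no result from
the convergence theory of Markov chains is invoked.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random walk Metropolis-Hastings (RWMH) \cite{hastings, metropolis} is a basic
Markov chain Monte Carlo method for sampling from a distribution $F$ with density
$f$ on $\R^p$. How far its output can be trusted depends on how quickly it
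converges. If $P$ is the Markov kernel, the chain is called
$(M,\rho)$-geometrically ergodic when $M$ is a real-valued function, $0<\rho<1$,
and
\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-F\|_{TV}:=\sup_{S}|P^n(x,S)-F(S)|\le M(x)\rho^n,
\qquad x\in\R^p,\ n\ge1 .
\end{equation}

Conditions under which some $M$ and $\rho$ exist have long been available
\cite{JH, MT, RT}. Bhattacharya and Jones \cite[Theorem 3]{BJ} bounded both
quantities explicitly, assuming that $f$ has superexponentially light tails and
that the region of certain acceptance contains a cone of fixed shape. Neither
log-concavity nor a Gaussian proposal is required. All references to their work
are to the arXiv version of July 2023.

Their argument is a quantitative form of that of Jarner and Hansen \cite{JH}, and
most of it goes into a drift condition for $f^{-1/2}$. A drift condition has to
account for every proposal, including those that move to slightly lower density.
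The contours of $f$ are therefore parametrized radially, the volume of a shell
around each contour is estimated, and the drift integral is split into eight
regions. A minorization condition and the coupling bound of Rosenthal
\cite{rosenthal} complete the proof.

The proof given here uses Dirichlet forms instead. Every move contributes a
nonnegative amount to such a form, so inconvenient proposals can be discarded. In
the tails only the proposals into one ball inside the cone are kept, and the
contours of $f$ play no further role. This gives the explicit bound of
Theorem~\ref{thm:ge}. The theorem of Bhattacharya and Jones, stated in a slightly
stronger form as Theorem~\ref{thm:main}, then follows by comparing constants.

Several ingredients come from earlier work. The cone is from \cite{JH} and the
ball inscribed in it is from \cite{BJ}. Combining a tail estimate with a local
Poincar\'e inequality is the method of \cite{BBCG}, adapted to Markov chains in
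\cite{TM}. Those papers obtain the tail estimate from a drift condition, whereas
here it is a Hardy-type inequality read off from the cone. The local inequality is
a path argument in the manner of Diaconis and Stroock \cite{DS}, including their
use of paths of odd length for the negative spectrum; see \cite{DLM, yuen} for
continuous state spaces. Treating the first accepted proposal as a warm start is
also a known device \cite{ALPW, BC}, and the lower bound on $\rho$ is due to
\cite{brown}, with a qualitative precursor in \cite{RT}.

There is other related work. Short proofs that drift and minorization imply
geometric convergence \cite{HM, TM} offer alternatives to the coupling bound, but
leave the drift condition to be established. Direct spectral analyses of RWMH on
$\R$ appear in \cite{HL, MR}. Bounds with far better dependence on $p$ are
available when an isoperimetric or Poincar\'e inequality for $F$ is supplied
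together with further regularity of $f$ \cite{ALPW, AP, LT}.

Section~\ref{sec:ge} contains the assumptions and the basic convergence bound, and
Section~\ref{sec:rate} contains the main theorem. Both theorems are proved in the
appendices.

\section{Geometric Ergodicity of RWMH}\label{sec:ge}

Let $f>0$ on $\R^p$, and let the proposal $Q(x,\cdot)$ have density
$q(x,y)=q(\|x-y\|)>0$. Put
\[
\alpha(x,y)=\frac{f(y)}{f(x)}\wedge1,\qquad a(x)=\int\alpha(x,y)q(x,y)\,dy .
\]
The RWMH kernel
\[
P(x,dy)=\alpha(x,y)q(x,y)\,dy+(1-a(x))\,\delta_x(dy)
\]
is reversible with respect to $F$. Write $B(x,t)$ for the closed ball with center
$x$ and radius $t$, and $C_B$ for the volume of $B(0,1)$. Fix $0<K<1/3$ and
$0<\epsilon_\alpha<1$, and for $x\ne0$ define the cone
\[
W(x)=\left\{x-s\xi:\ 0<s<K,\ \|\xi\|=1,\
\left\|\xi-\frac{x}{\|x\|}\right\|\le\frac{\epsilon_\alpha}{2}\right\}.
\]
The following correspond to Assumptions 2--5 of \cite{BJ}. The position of the
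vertex in the first of them is discussed in Example~\ref{ex:vertex}.

\begin{assumption}\label{as:cone}
For some $M_p>0$, $W(x)\subset A(x):=\{y:f(y)\ge f(x)\}$ whenever $\|x\|>M_p$.
\end{assumption}

\begin{assumption}\label{as:tail}
The density $f$ is differentiable and, for some $C_1\in\R$, some $M_s\ge0$, and
some continuous, strictly increasing function $f_s$,
\[
\left\langle\frac{x}{\|x\|},\nabla\log f(x)\right\rangle\le C_1-f_s(\|x\|),
\qquad \|x\|>M_s .
\]
\end{assumption}

\begin{assumption}\label{as:env}
For some non-decreasing $\tilde f:[0,\infty)\to[0,\infty)$,
$|\log f(x)|\le\tilde f(\|x\|)$ on $\R^p$.
\end{assumption}

\begin{assumption}\label{as:prop}
The function $q:[0,\infty)\to(0,\infty)$ is non-increasing.
\end{assumption}

Set $M^*=M_p\vee M_s$. Assumption~\ref{as:tail} and the mean value theorem give
\begin{equation}\label{eq:radial}
f\left(y+t\frac{y}{\|y\|}\right)\le f(y)\exp\{-t(f_s(\|y\|)-C_1)\},
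\qquad \|y\|\ge M^*,\ t\ge0,
\end{equation}
while Assumption~\ref{as:prop} gives
\begin{equation}\label{eq:mass}
q(t)\,C_B\,t^p\le Q(0,B(0,t))\le1,\qquad t>0 .
\end{equation}
The half-angle of the cone is $\theta=\cos^{-1}(1-\epsilon_\alpha^2/8)$. Define
\[
R_\alpha=\frac{K\cos\theta\sin\theta}{1+\sin\theta},\qquad
w=q(1/3)\,C_B\,(R_\alpha/2)^p .
\]
Since $\sin\theta\le\epsilon_\alpha/2<1/2$, one has $R_\alpha<1/9$, and then
$w\le1$ by \eqref{eq:mass}.

\begin{theorem}\label{thm:ge}
Let Assumptions~\ref{as:cone}--\ref{as:prop} hold, and let $R$ satisfy
\begin{equation}\label{eq:R}
R\ge M^*,\qquad f_s(R)-C_1\ge\frac{2}{R_\alpha}\log\frac4w .
\end{equation}
Set
\[
\eta=e^{-2\tilde f(R)}q(2R/3)\,C_B\,(R/3)^p,\qquad
\gamma=\frac{w\eta}{53},\qquad H(x)=\frac{q(0)}{a(x)f(x)} .
\]
Then, for all $x\in\R^p$ and $n\ge1$,
\[
\|P^n(x,\cdot)-F\|_{TV}\le\left(1+\sqrt{H(x)}\right)(1-\gamma)^n .
\]
\end{theorem}

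\begin{proof}
See Appendix~\ref{app:ge}.
\end{proof}

A bound in the other direction holds without
Assumptions~\ref{as:cone}--\ref{as:prop}.

\begin{proposition}[\cite{brown}]\label{prop:lower}
If \eqref{eq:ge} holds, then $\rho\ge1-\inf_x a(x)$.
\end{proposition}

\begin{proof}
Since $F(\{x\})=0$, one has $(1-a(x))^n\le P^n(x,\{x\})\le M(x)\rho^n$. Take $n$th
roots and let $n\to\infty$.
\end{proof}

The wording of \cite[Assumption 2]{BJ} asks only that $W(y)\subset A(x)$ for some
boundary point $y$ of $A(x)$, but the proofs there take $y=x$, as in
Assumption~\ref{as:cone}. This reading is forced. A standard example \cite{JH, RT}
shows that geometric ergodicity can fail if the vertex is left free.

\begin{example}\label{ex:vertex}
Let $f(u,v)\propto\exp(-u^2-u^2v^2-v^2)$ on $\R^2$. Assumption~\ref{as:tail} holds
with $f_s(t)=2t$ and $C_1=0$, and Assumption~\ref{as:env} holds by continuity. For
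large $\|x\|$ the set $A(x)$ is compact and contains $B(0,1)$. If $y$ is a boundary
point nearest to the origin, then $W(y)\subset B(0,\|y\|)\subset A(x)$. However,
for $t\neq0$,
\[
\frac{f(u+s,t)}{f(u,0)}=\exp\{-2us-s^2-t^2-(u+s)^2t^2\}\to0
\qquad\text{as }u\to\infty .
\]
Hence $a((u,0))\to0$ by dominated convergence, and Proposition~\ref{prop:lower}
rules out \eqref{eq:ge}.
\end{example}

\section{Bounding the Geometric Rate}\label{sec:rate}

The main theorem is expressed in the constants of \cite[Section 3]{BJ}, which are
collected first. Let $p^*=\max f$,
\begin{equation}\label{eq:c}
c=Q\left(0,\left[-\frac{R_\alpha}{\sqrt p}-1,\frac{R_\alpha}{\sqrt p}-1\right]
\times\left[-\frac{R_\alpha}{\sqrt p},\frac{R_\alpha}{\sqrt p}\right]^{p-1}\right),
\qquad \tilde\lambda=1-\frac{c}{1+\epsilon_\alpha}.
\end{equation}
Choose any positive $\epsilon$, $K_\epsilon$, and $\delta$ with
\begin{equation}\label{eq:choices}
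\epsilon\le\frac{\epsilon_\alpha\,c}{8(1+\epsilon_\alpha)},\qquad
Q(0,\R^p\setminus B(0,K_\epsilon))\le\epsilon,\qquad
\delta<\frac{\epsilon}{q(0)\,C_B\,K_\epsilon^{p-1}} .
\end{equation}
Write $f_s^{-1}(t)=\min\{u\ge0:f_s(u)\ge t\}$. As in \cite{BJ}, the values of
$f_s^{-1}$ below are understood to exist, which is automatic when $f_s$ is
unbounded. Let $\Reps$ be any number such that
\begin{equation}\label{eq:Reps}
\Reps\ge\max\left\{f_s^{-1}\left(C_1-\frac1\delta\log\epsilon\right),\,M^*\right\}
+K_\epsilon .
\end{equation}
The radius in \cite[equation (13)]{BJ} is one such number. It is a maximum of four
terms, two of which are $f_s^{-1}(C_1-\delta^{-1}\log\epsilon)+K_\epsilon$ and
$M^*+K_\epsilon\vee1$. Next put
\[
b=3e^{\tilde f(\Reps)/2},\qquad d=\frac{2b+\epsilon_\alpha}{1-\tilde\lambda},\qquad
A=\frac{2\tilde\lambda(b+\epsilon_\alpha)+2b}{1-\tilde\lambda},\qquad
\tilde\alpha=\frac{1+d}{1+2b+\tilde\lambda d}.
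\]
The two expressions for $A$ in \cite[equation (15)]{BJ} differ by one. The smaller
is used here, so the result holds for both. Finally, let
\[
\Rmax=f_s^{-1}\left(C_1-\log\left(\frac{1}{2p^*d^2}\wedge1\right)\right)\vee M^*,
\qquad
\tilde\eta=e^{-2\tilde f(\Rmax)}q(\Rmax)\,C_B\,\Rmax^p .
\]
By \eqref{eq:mass}, $0<\tilde\eta\le1$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cone}--\ref{as:prop}, RWMH is $(M,\rho)$-geometrically
ergodic with
\[
M(x)=\frac12\left(2+\frac{b}{1-\tilde\lambda}+\frac{1}{\sqrt{f(x)}}\right),
\qquad \rho=1-\frac{\tilde\eta}{b}.
\]
Moreover, for every $0<r<1$,
\begin{equation}\label{eq:main}
1-\inf_{x\in\R^p}\int\alpha(x,y)q(x,y)\,dy\ \le\ \rho\ \le\
\max\left\{(1-\tilde\eta)^r,\ \tilde\alpha^{-(1-r)}A^r\right\}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. The rest follows from
Theorem~\ref{thm:ge} with $R=\Rmax$, as shown in Appendix~\ref{app:rate}.
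\end{proof}

This contains \cite[Theorem 3]{BJ}. The function $M$ is half of the bound given
there, and a single rate serves for all $r$.

\begin{remark}
Two points of $B(0,\Rmax)$ can be $2\Rmax$ apart, so the one-step minorization on
this ball in \cite{BJ} leads to $q(2\Rmax)$ rather than to the stated $q(\Rmax)$.
The proof below crosses the ball in steps of length at most $2\Rmax/3$, and so
establishes the theorem with the stated constant.
\end{remark}

\section{Final Remarks}

The proof of Theorem~\ref{thm:ge} uses Assumption~\ref{as:tail} only to ensure that
the radial derivative of $\log f$ is at most $-(2/R_\alpha)\log(4/w)$ outside
$B(0,R)$. A sufficiently large exponential rate of decay is therefore enough. The
theorem also does without the auxiliary quantities $\epsilon$, $\delta$,
$K_\epsilon$, $p^*$, and $r$, which enter only in the comparison with \cite{BJ}.

The bounds remain conservative. The constant $w$ is exponentially small in $p$, and
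$\eta$ allows for the worst oscillation of $f$ on $B(0,R)$ that is consistent with
the envelope $\tilde f$.

\appendix

\section{Proofs for Section~\ref{sec:ge}}\label{app:ge}

The hypotheses of Theorem~\ref{thm:ge} are in force in this appendix, and
$B=B(0,R)$. Note that $\eta\le1$ by \eqref{eq:mass}.

\subsection{A Ball Inside the Cone}

\begin{lemma}\label{lem:ball}
For $\|x\|>M^*$ let $D(x)=B(z,R_\alpha/2)$, where
$z=x-(R_\alpha/\sin\theta)\,x/\|x\|$. Then $Q(x,D(x))\ge w$ and, for $y\in D(x)$,
\[
f(x)\le f(y)\quad\text{if }y\in B,\qquad
f(x)\le\frac w4\,f(y)\quad\text{if }y\notin B .
\]
In particular, $\alpha(x,y)=1$ for $y\in D(x)$, and $a(x)\ge w$.
\end{lemma}

\begin{proof}
The larger ball $B(z,R_\alpha)$ does not contain $x$, subtends the half-angle
$\theta$ at $x$, and lies within distance
$R_\alpha/\sin\theta+R_\alpha=K\cos\theta<K$ of $x$. Hence
$B(z,R_\alpha)\subset W(x)\subset A(x)$. On $D(x)$ this gives $f(y)\ge f(x)$ and
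$q(x,y)\ge q(1/3)$, so $Q(x,D(x))\ge w$. If $y\in D(x)\setminus B$, then
$y'=y+(R_\alpha/2)\,y/\|y\|$ is still in $B(z,R_\alpha)$. Thus
$f(x)\le f(y')\le(w/4)f(y)$ by \eqref{eq:radial} and \eqref{eq:R}.
\end{proof}

\subsection{The Spectral Gap}

Let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ be the inner product and norm
of the real space $L^2(F)$.

\begin{proposition}\label{prop:gap}
If $g\in L^2(F)$ and $\int g\,dF=0$, then $\|Pg\|_2\le(1-\gamma)\|g\|_2$.
\end{proposition}

\begin{proof}
For $\sigma\in\{1,-1\}$ put $\Delta(x,y)=g(x)-\sigma g(y)$ and
\[
\E=\|g\|_2^2-\sigma\langle g,Pg\rangle_2=\frac12\iint\Delta(x,y)^2\,F(dx)P(x,dy).
\]
Since $P$ is self-adjoint and preserves mean zero, it suffices to prove
$\E\ge\gamma\|g\|_2^2$ for both signs. When $\sigma=1$, adding a constant to the
mean-zero function $g$ leaves $\E$ unchanged and cannot decrease $\|g\|_2$. In that
case it may therefore be assumed instead that $\int_Bg(x)\,dx=0$. Discarding the
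rejections gives
\begin{equation}\label{eq:form}
\iint\Delta(x,y)^2\,[f(x)\wedge f(y)]\,q(x,y)\,dx\,dy\le2\E .
\end{equation}
Write $\|g\|_2^2=I+J$, where $I=\int_Bg^2\,dF$ and $J=\int_{\R^p\setminus B}g^2\,dF$.

\emph{The tails.} Multiply $g(x)^2\le2\Delta(x,y)^2+2g(y)^2$ by $f(x)q(x,y)$ and
integrate over $x\notin B$ and $y\in D(x)$. By Lemma~\ref{lem:ball},
\eqref{eq:form}, and $\int q(x,y)\,dx=1$,
\[
wJ\le4\E+2I+\frac w2J,\qquad\text{so that}\qquad J\le\frac{8\E+4I}{w}.
\]

\emph{The center.} For $x,y\in B$ set $x_j=x+j(y-x)/3$. Since $\sigma^3=\sigma$,
\[
\Delta(x,y)=\sum_{j=0}^2\sigma^j\Delta(x_j,x_{j+1}),\qquad\text{and hence}\qquad
\Delta(x,y)^2\le3\sum_{j=0}^2\Delta(x_j,x_{j+1})^2 .
\]
Each linear map $(x,y)\mapsto(x_j,x_{j+1})$ has determinant $3^{-p}$ and sends
$B\times B$ into $T=\{(u,v)\in B\times B:\|u-v\|\le2R/3\}$. On $T$ the weight in
\eqref{eq:form} is at least $e^{-\tilde f(R)}q(2R/3)$. Therefore
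\[
\iint_{B\times B}\Delta^2\,dx\,dy\le9\cdot3^p\iint_T\Delta^2\,du\,dv
\le\frac{18\cdot3^p\,e^{\tilde f(R)}}{q(2R/3)}\,\E .
\]
On the other hand, for either sign,
\[
\iint_{B\times B}\Delta^2\,dx\,dy
=2C_BR^p\int_Bg^2\,dx-2\sigma\left(\int_Bg\,dx\right)^2
\ge2C_BR^pe^{-\tilde f(R)}I .
\]
Thus $I\le9\E/\eta$. As $w\le1$ and $\eta\le1$, the two estimates combine to give
\[
\|g\|_2^2\le\frac{8\E+5I}{w}\le\frac{53\,\E}{w\eta}=\frac{\E}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ge}}

Fix $x$ and write $a=a(x)$ and $H=H(x)$. If $x\notin B$, then $a\ge w$ by
Lemma~\ref{lem:ball}. If $x\in B$, then $B(2x/3,R/3)$ lies in $B$ and within
distance $2R/3$ of $x$, so $a\ge\eta$. In both cases $a\ge2\gamma$.

The first accepted proposal has law $\nu(dy)=a^{-1}\alpha(x,y)q(x,y)\,dy$. Since
$\alpha(x,y)\le f(y)/f(x)$, the density $u=d\nu/dF$ is at most $H$, and so
$\|u-1\|_2^2\le\int u^2\,dF\le H$. By reversibility $\nu P^j$ has density $P^ju$
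with respect to $F$, and Proposition~\ref{prop:gap} gives
\[
\|\nu P^j-F\|_{TV}\le\tfrac12\|P^j(u-1)\|_2\le\tfrac12\sqrt H\,(1-\gamma)^j,
\qquad j\ge0 .
\]
Conditioning on the time of the first acceptance,
\[
P^n(x,\cdot)=(1-a)^n\delta_x+\sum_{k=1}^na(1-a)^{k-1}\,\nu P^{n-k}.
\]
Consequently
\begin{align*}
\|P^n(x,\cdot)-F\|_{TV}
&\le(1-a)^n+\frac{a\sqrt H}{2}\sum_{k=1}^n(1-a)^{k-1}(1-\gamma)^{n-k}\\
&\le\left(1+\frac{a\sqrt H}{2(a-\gamma)}\right)(1-\gamma)^n
\le\left(1+\sqrt H\right)(1-\gamma)^n .
\end{align*}
This proves the theorem. \qed

\section{Proofs for Section~\ref{sec:rate}}\label{app:rate}

Only a comparison of constants remains. Put $\beta=b/3$, so that
$\beta^{-2}\le f\le\beta^2$ on $B(0,\Reps)$.

\subsection{Comparison of Constants}

\begin{lemma}\label{lem:const}
The radius $R=\Rmax$ satisfies \eqref{eq:R}. For this radius
$\gamma\ge2\tilde\eta/b$. Also, for all $x$,
\[
\sqrt{H(x)}\le\frac{\beta}{c}\left(\beta+\frac{1}{\sqrt{f(x)}}\right).
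\]
\end{lemma}

\begin{proof}
The cube in \eqref{eq:c} lies in a ball of radius $R_\alpha<1/9$ centered at a unit
vector, so its points have norm greater than $1/2$. Together with
\eqref{eq:choices} and \eqref{eq:mass}, this gives
\begin{equation}\label{eq:chain}
16\epsilon\le c\le q(1/3)\,C_BR_\alpha^p=2^pw\le(3R_\alpha)^p\le3^{-p}.
\end{equation}
In particular $w\ge2^{-p}c\ge c^2\ge4\epsilon^2$. Moreover $K_\epsilon\ge1/2$,
since otherwise the cube would miss $B(0,K_\epsilon)$ and $c\le\epsilon$. Thus
$B(0,K_\epsilon)$ contains a cube of side $p^{-1/2}$, and its volume
$v=C_BK_\epsilon^p$ satisfies $v\ge p^{-p/2}$ as well as
$q(0)v\ge1-\epsilon\ge3/4$. Let $N=K_\epsilon/\delta$. By \eqref{eq:choices},
$N>q(0)v/\epsilon$, and hence
\begin{equation}\label{eq:N}
N\ge q(0)\,p^{-p/2},\qquad
N\ge\frac{3}{4\epsilon}\ge\frac{12}{(3R_\alpha)^p}
\ge\max\left\{\frac{4}{R_\alpha},\,36p\right\}.
\end{equation}

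Next apply \eqref{eq:radial} with $\|y\|=\Reps-K_\epsilon$ and $t=K_\epsilon$. By
\eqref{eq:Reps} it gives $\beta^{-2}\le f(y)\,\epsilon^N$. Since
$f(y)\le p^*\wedge\beta^2$,
\begin{equation}\label{eq:drop}
p^*\beta^2\ge\epsilon^{-N},\qquad \beta^4\ge\epsilon^{-N}.
\end{equation}

The three claims now follow in turn. First, $\Rmax\ge M^*$ and $d\ge\beta$, so
\[
f_s(\Rmax)-C_1\ge\log(p^*\beta^2)\ge N\log\frac1\epsilon
\ge\frac{2}{R_\alpha}\log\frac{1}{\epsilon^2}\ge\frac{2}{R_\alpha}\log\frac4w .
\]
Second, $\eta\ge3^{-p}\tilde\eta\ge c\tilde\eta$ and
$b\ge\epsilon^{-N/4}\ge\epsilon^{-3}$, so
\[
\gamma\ge\frac{c^3\tilde\eta}{53}\ge\frac{(16\epsilon)^3\tilde\eta}{53}
\ge\frac{2\tilde\eta}{b}.
\]
Third, \eqref{eq:chain}--\eqref{eq:drop} and $p\le N\le2^N$ give
\[
q(0)\le N^{1+p/2}\le(4\cdot2^p)^{N/2}\le\epsilon^{-N/2}\le\beta^2 .
\]
If $\|x\|>M^*$, then $a(x)f(x)\ge wf(x)\ge c^2f(x)$ by Lemma~\ref{lem:ball}. If
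$\|x\|\le M^*$, then $B(x,K_\epsilon)\subset B(0,\Reps)$ and
\[
a(x)f(x)=\int[f(x)\wedge f(y)]\,q(x,y)\,dy\ge(1-\epsilon)\beta^{-2}\ge c^2\beta^{-2}.
\]
In either case the bound on $H(x)=q(0)/(a(x)f(x))$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A total variation distance is at most one, and hence at most its own square root.
Theorem~\ref{thm:ge}, Lemma~\ref{lem:const}, and the inequality
$\sqrt{1+st}\le1+(s+t)/2$ for $s,t\ge0$ therefore give
\[
\|P^n(x,\cdot)-F\|_{TV}
\le\left[1+\frac12\left(\frac\beta c+\beta+\frac{1}{\sqrt{f(x)}}\right)\right]
(1-\gamma)^{n/2}.
\]
Here $\beta/c+\beta\le b/c\le b/(1-\tilde\lambda)$ and
$\sqrt{1-\gamma}\le1-\gamma/2\le1-\tilde\eta/b$. This proves \eqref{eq:ge} with the
stated $M$ and $\rho$, and Proposition~\ref{prop:lower} gives the lower bound in
\eqref{eq:main}.

For the upper bound, note that $\rho\le1-2\tilde\eta/d$ because $d\ge2b$. Also
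$A\ge2b>e$, and $\tilde\alpha=(1+d)/(1+d-\epsilon_\alpha)$ lies between $1$ and
$1+1/d$. Hence
\[
\tilde\alpha^{-(1-r)}A^r\ge e^{r-1/d}\ge1+r-\frac1d .
\]
If $r\ge(1-2\tilde\eta)/d$, the right side is at least $1-2\tilde\eta/d\ge\rho$.
Otherwise $\tilde\eta<1/2$ and $r<1/d$, and then
\[
(1-\tilde\eta)^r\ge e^{-2\tilde\eta r}\ge1-\frac{2\tilde\eta}{d}\ge\rho .
\]
In both cases the maximum in \eqref{eq:main} is at least $\rho$. \qed

\end{document}
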